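\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\lex}{lex}
\DeclareMathOperator{\diag}{diag}

\title{Exact Graph Conditions for Guaranteed Local Consensus of Networked
Nonlinear Negative Imaginary Systems with Partial Output Strictness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
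In a power grid, dependable damping may be available at only a few buses and
lines. However, the consensus theorems of Chen, Shi, Petersen and Ratnam for
networked nonlinear negative imaginary (NI) systems require all node plants, or
all edge controllers, to be output strictly NI (OSNI). In this paper, we keep
their other assumptions and determine exactly where strictness is needed. A
placement of OSNI, static and dynamic NI components guarantees local output
consensus, for every choice of such components, if and only if it satisfies a
coloring condition and an acyclicity condition. For linear networks, the
coloring condition alone is exact. The second condition excludes a nonlinear
effect, which shows that the earlier theorem for OSNI plants is valid precisely
when the non-strict dynamic controllers form a forest. For smooth components
with nonsingular linearizations, the worst residual disagreement is zero,
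quadratic or linear in the size of the trajectory, depending only on the
placement. We also obtain explicit synchronization regions for lossless
transmission networks in which only some generators are damped.
\end{abstract}

\section{Introduction}

Grid-scale batteries make it possible to add damping to a transmission network
at selected buses and lines. Since such equipment is installed in stages, and
since the natural damping of a generator can be small or uncertain, it is useful
to know which locations must be damped for the whole network to synchronize. In
this paper, we study this question using negative imaginary (NI) systems theory
\citep{lanzon2008} and its nonlinear extension \citep{angeli2006,ghallab2018}.

Output consensus of heterogeneous linear NI systems was established by
\citet{wang2015}. The work of \citet{shi2023} treats nonlinear NI node plants,
with an output strictly NI (OSNI) controller on every edge. \citet{chen2024a}
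allow nonlinear feedthrough in the controllers by means of a
Lur'e--Postnikov-like Lyapunov function. Their Theorem~3 asserts local output
consensus when every plant is OSNI and the controllers are static or dynamic NI
systems. Their Theorem~4 asserts it when every controller is OSNI; see also
\citep{chen2024b}. More recently, \citet{shi2026} admit cross-coupled static
nonlinearities in a single loop, again with strictness of the whole plant. In
each of these results, one side of the feedback loop is strict in every channel.

Partial damping is better understood for linear second-order networks.
\citet{koerts2017} showed that a network of damped and undamped masses joined by
springs is stable for all parameter values exactly when its graph has no
``richly balanced coloring'', and that it suffices for the damped nodes to form
a zero forcing set \citep{aim2008}. \citet{tuna2019} studied the corresponding
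question for identical linear oscillators joined by dampers and springs. A
propagation rule of zero forcing type also appears as a sufficient condition for
anharmonic networks with heat baths \citep{cuneo2018}. The couplings in these
works are springs and dampers, which have no oscillatory dynamics of their own.

In this paper, we consider nonlinear plants and controllers of arbitrary order,
any subset of which may be OSNI. We retain the feedthrough, observability,
steady-state and Lyapunov assumptions of \citet{chen2024a}. Our contributions
are the following.
\begin{enumerate}
\item[1)] We give two graph conditions, (C1) and (C2), which together are
necessary and sufficient for a placement of components to guarantee local output
consensus (Theorem~\ref{thm:main}). Condition (C1) extends the coloring of
\citet{koerts2017} to dynamic edges. Condition (C2) is needed only for nonlinear
networks. On an $n\times n$ grid graph, for example, the least number of OSNI
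components is $n$, in place of the $n^2$ or more used by \citet{chen2024a}.
\item[2)] We show that Theorem~3 of \citet{chen2024a} fails when the dynamic
controllers contain a cycle, and we recover its conclusion on every graph under
an averaged steady-state assumption (Corollary~\ref{cor:source}).
\item[3)] For smooth components with nonsingular linearizations, we find the
order of the worst residual disagreement for every placement
(Theorem~\ref{thm:residual}).
\end{enumerate}
Necessity is meant throughout in the worst-case sense: a particular network may
reach consensus even though its placement gives no guarantee.

Section~\ref{sec:single} contains definitions and two results on single systems.
Section~\ref{sec:network} introduces the network setting and proves the
consensus theorems. Section~\ref{sec:power} derives sufficient conditions for
synchronization of partially damped power transmission systems.

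\section{Initial Results for Single Systems}\label{sec:single}

In this section, we recall the class of systems used by \citet{chen2024a} and
compare the steady states of such a system with its time averages.

\subsection{Definitions of Nonlinear NI Systems}

The components of our networks have the form
\begin{equation}\label{eq:sys}
\dot x=f(x,u),\qquad y=h(x)+g(u),
\end{equation}
with $x\in\R^n$ and $u,y\in\R^m$. Here $f$ is locally Lipschitz, $h$ is $C^1$,
$f(0,0)=0$ and $h(0)=0$. A \emph{static} system $y=g(u)$ has no state.

\begin{definition}
The system \eqref{eq:sys} is \emph{NI} if it has a positive semidefinite $C^1$
storage function $V$ such that, along all solutions,
\begin{equation}\label{eq:ni}
\dot V(x)\le u^\top\dot h(x)-\epsilon\|\dot h(x)\|^2
\end{equation}
with $\epsilon=0$. It is \emph{OSNI} if this holds with some $\epsilon>0$.
Static systems are NI with $V=0$.
\end{definition}

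The next four assumptions are Assumptions 1, 2, 3 and 5 of \citet{chen2024a}.
The last one is imposed only on controllers.

\begin{assumption}\label{a:g}
$g(u)=[g^1(u^1),\dots,g^m(u^m)]^\top$, where each $g^k$ is $C^1$ and $g^k(0)=0$.
\end{assumption}

\begin{assumption}\label{a:obs}
On any time interval of positive length, $x$ is constant if $h(x)$ is constant,
and $x\equiv0$ if $h(x)\equiv0$.
\end{assumption}

\begin{assumption}\label{a:in}
On any time interval of positive length, $u$ is constant if $x$ is constant, and
$u\equiv0$ if $x\equiv0$.
\end{assumption}

\begin{assumption}\label{a:neg}
There is a $\gamma>0$ such that $\bar u^\top\bar y\le-\gamma\|\bar u\|^2$
whenever a solution on $[0,\infty)$ has constant input $\bar u$ and constant
output $\bar y$.
\end{assumption}

\subsection{Steady States and Time Averages}

Given finitely many bounded signals on $[0,\infty)$, there is a sequence
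$T_j\to\infty$ along which all their averages over $[0,T_j]$ converge. We write
$\av{\cdot}$ for the limits along any one such sequence. A system satisfies
Assumption~\ref{a:neg} \emph{in the mean} if
$\bar u^\top\av y\le-\gamma\|\bar u\|^2$ for every bounded solution with
constant input $\bar u$ and every such sequence. If $f$ and $h$ are linear, then
$\av x$ is an equilibrium for the input $\bar u$, with output $\av y$. In that
case Assumption~\ref{a:neg} implies its mean version.

We call \eqref{eq:sys} \emph{regular} if $f,h,g$ are $C^2$ near the origin and
the linearization $(A,B,C,D)$ at the origin has $A$ nonsingular. Its \emph{DC
gain} is $G=D-CA^{-1}B$. A static system is regular if $g$ is $C^2$ near $0$,
and then $G=D$.

\begin{lemma}\label{lem:avg}
For each small constant input $\bar u$, a regular system has an equilibrium with
output $G\bar u+O(\|\bar u\|^2)$. Moreover, there are $c,r_0>0$ such that
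$\|\av y-G\av u\|\le cr^2$ for every solution with
$\|x(t)\|,\|u(t)\|\le r\le r_0$ for all $t\ge0$.
\end{lemma}

\begin{proof}
The first claim follows from the implicit function theorem. For the second,
boundedness of $x$ gives $\av{\dot x}=0$. Averaging the Taylor expansions of
\eqref{eq:sys} gives $0=A\av x+B\av u+O(r^2)$ and $\av y=C\av x+D\av u+O(r^2)$.
It remains to eliminate $\av x$.
\end{proof}

The next lemma shows that the quadratic error can violate
Assumption~\ref{a:neg} in the mean. The construction uses the input-output
Hamiltonian form \citep{schaft2011} and the classical fact that anharmonicity
shifts the mean of an oscillation \citep[\S28]{landau1976}.

\begin{lemma}\label{lem:rect}
There is a regular NI system $H_*$ with $n=2$, $m=1$, $g(u)=-3u$ and smooth,
globally Lipschitz $f$, which satisfies Assumptions~\ref{a:g}--\ref{a:neg} and
has the following properties.
\begin{enumerate}
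\item[(a)] $V(x)-uh(x)+\frac32u^2\ge c(\|x\|^2+u^2)$ for some $c>0$ and all
$x,u$.
\item[(b)] For all small $b$ and $\alpha$, with $\kappa=b/(1-b)$, the input
$u\equiv b$ admits the solution $x=(\kappa+\alpha\cos t,\,-\alpha\sin t)$, whose
output is
\begin{equation}\label{eq:rect}
y=\kappa+\tfrac12\kappa^2+\tfrac12\alpha^2-3b+(1+\kappa)\alpha\cos t .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Choose a smooth $\chi$ with $0\le\chi'\le1$, $\chi(s)=s$ for $s\le1/16$, and
$\chi'(s)=0$ for $s\ge1/8$. Choose a smooth $\rho(x,u)>0$ that equals $1/(1-u)$
near the origin and $(1+\|x\|^2+u^2)^{-1}$ outside a compact set. Define
\[
V=\tfrac12\|x\|^2,\quad h=x_1+\chi(V),\quad
f=\rho\,J(\nabla V-u\nabla h),\quad
J=\begin{bmatrix}0&1\\-1&0\end{bmatrix}.
\]
We have $\nabla h=(1,0)^\top+\chi'(V)x$, where the second term has compact
support and norm at most $1/2$. Thus $|h(x)|\le\frac32\|x\|$, which gives (a)
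because $\frac12s^2-\frac32st+\frac32t^2$ is positive definite. Also,
$\nabla V-u\nabla h$ and its derivative grow at most linearly in $(x,u)$, so $f$
has a bounded derivative. Skew-symmetry of $J$ gives
\[
\dot V=u\dot h,\qquad \dot h=\rho\,x_2 .
\]
In particular, the system is NI.

Let $\theta(s)=s+\chi(s^2/2)$, so that $\theta(0)=0$ and
$\frac12\le\theta'\le\frac32$. If $h$ is constant on an interval, then
$x_2\equiv0$ and $h=\theta(x_1)$. This proves Assumption~\ref{a:obs}. If $x$ is
constant, then $x_2=0$ and $f=0$, so $u=x_1/\theta'(x_1)$. This proves
Assumption~\ref{a:in}. If the input and output are constant, then so are $h$ and
$x$, and $|h|\le\frac32|x_1|\le\frac94|u|$. Hence $uy\le-\frac34u^2$, which is
Assumption~\ref{a:neg}.

Near the origin, the equations are
\begin{equation}\label{eq:rectlocal}
\dot x_1=x_2,\qquad \dot x_2=-x_1+\frac{u}{1-u},\qquad
y=x_1+\tfrac12\|x\|^2-3u .
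\end{equation}
Regularity is immediate, and (b) follows by substitution.
\end{proof}

\section{Output Consensus of Networked NI Systems}\label{sec:network}

In this section, we characterize the placements of components that guarantee
local output consensus.

\subsection{Settings for Networked NI Systems}

\textbf{Network Setting.} Let $\cG=(\cV,\cE)$ be a connected simple graph with
$N\ge2$ nodes and $L$ edges. Fix an orientation, let $Q=[q_{il}]\in\R^{N\times
L}$ be the incidence matrix, with columns $q_l$, and put $\bQ=Q\otimes I_m$.

\medskip\noindent
\textbf{Node Plants and Edge Controllers.} Node $i$ carries a plant and edge $l$
carries a controller, both of the form \eqref{eq:sys}:
\begin{align*}
\dot x_{pi}&=f_{pi}(x_{pi},u_i), & y_i&=h_{pi}(x_{pi}),\\
\dot x_{cl}&=f_{cl}(x_{cl},v_l), & w_l&=h_{cl}(x_{cl})+g_l(v_l).
\end{align*}
The stacked signals are connected by
\begin{equation}\label{eq:loop}
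v=\bQ^\top y,\qquad u=\bQ w .
\end{equation}
We write $X_p$ for the stacked plant state and $X$ for the full state. The
network achieves \emph{local output consensus} if $y_i(t)-y_j(t)\to0$ for all
$i,j$ and all $X(0)$ in some neighborhood of the origin. As $\cG$ is connected,
this convergence is equivalent to $v(t)\to0$.

Following \citet{chen2024a}, we combine the storage functions into
\begin{equation}\label{eq:W}
W=\sum_{i\in\cV}V_{pi}+\sum_{l\in\cE}\Big(V_{cl}-v_l^\top h_{cl}(x_{cl})
-\sum_{k=1}^m\int_0^{v_l^k}g_l^k(s)\,ds\Big),
\end{equation}
and we use their Assumptions 7 and 8, which are as follows.

\begin{assumption}\label{a:pd}
$W$ is positive definite on a neighborhood of the origin.
\end{assumption}

\begin{assumption}\label{a:pos}
If the plants are driven by $u=\bQ\bar w$ with $\bar w$ constant, and
$\bQ^\top y$ equals a constant $\bar v$ on $[0,\infty)$, then
$\bar w^\top\bar v\ge0$.
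\end{assumption}

\noindent
\textbf{Placements.} A \emph{placement} consists of a set $\cV_o\subseteq\cV$
and a partition $\cE=\cE_o\cup\cE_s\cup\cE_d$. Any of these sets may be empty.

\begin{definition}\label{def:adm}
A network \emph{conforms} to a placement if:
\begin{itemize}
\item all plants are NI and satisfy Assumptions~\ref{a:obs} and \ref{a:in}, and
those on $\cV_o$ are OSNI;
\item all controllers satisfy Assumption~\ref{a:g};
\item the controllers on $\cE_s$ are static, those on $\cE_d$ are NI and satisfy
Assumption~\ref{a:obs}, and those on $\cE_o$ are OSNI and satisfy
Assumptions~\ref{a:obs} and \ref{a:in}.
\end{itemize}
It is \emph{admissible} if, in addition, all controllers satisfy
Assumption~\ref{a:neg}, and Assumptions~\ref{a:pd} and \ref{a:pos} hold. The
placement \emph{guarantees consensus} if every admissible network achieves local
output consensus.
\end{definition}

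In these terms, Theorem~3 of \citet{chen2024a} asserts a guarantee for
$\cV_o=\cV$, $\cE_o=\emptyset$, and their Theorem~4 asserts one for
$\cV_o=\emptyset$, $\cE_o=\cE$.

\medskip\noindent
\textbf{Graph Conditions.} We call the connected components of $(\cV,\cE_o)$
\emph{clusters}, and those of $(\cV,\cE_d)$ \emph{groups}. Either may be a
single node.

\begin{definition}\label{def:col}
A map $\sigma:\cV\to\{-1,0,1\}$ is a \emph{balanced coloring} if:
\begin{enumerate}
\item[(i)] $\sigma$ vanishes on $\cV_o$ and is constant on each cluster;
\item[(ii)] each group on which $\sigma$ vanishes identically has a static edge
to a node of color $1$ if and only if it has a static edge to a node of color
$-1$.
\end{enumerate}
\end{definition}

When all edges are static, the nonzero balanced colorings are the richly
balanced colorings of \citet{koerts2017}. Our two conditions are:
\begin{enumerate}
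\item[(C1)] Every balanced coloring is constant.
\item[(C2)] The graph $(\cV,\cE_d)$ has no cycle, and $\cE_d=\emptyset$ if
$\cV_o=\emptyset$.
\end{enumerate}
If $\cV_o=\emptyset$, then (C1) holds exactly when there is a single cluster.
Indeed, if there are several, one can be colored $1$ and the others $-1$.

\subsection{Main Results}

\textbf{Propagation of Steady States.} A bounded solution has a nonempty,
compact and invariant $\omega$-limit set. We call a solution on $[0,\infty)$
that starts in this set a \emph{limit solution}.

\begin{lemma}\label{lem:diss}
In a conforming network, $W$ is nonincreasing along solutions. Along every limit
solution, $y_i$ is constant for $i\in\cV_o$, and $v_l,w_l$ are constant for
$l\in\cE_o$.
\end{lemma}

\begin{proof}
By \eqref{eq:loop}, $u^\top\dot y=w^\top\dot v$. Differentiating \eqref{eq:W}
and using \eqref{eq:ni} gives
\[
\dot W\le\sum_{l\in\cE}\big(w_l-h_{cl}-g_l(v_l)\big)^\top\dot v_l
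-\sum_{i\in\cV_o}\epsilon_{pi}\|\dot y_i\|^2
-\sum_{l\in\cE_o}\epsilon_{cl}\|\dot h_{cl}\|^2 ,
\]
and the first sum is zero. Hence $W$ is nonincreasing, and it is constant on an
$\omega$-limit set. The last two sums therefore vanish along a limit solution.
For $l\in\cE_o$, Assumptions~\ref{a:obs} and \ref{a:in} then make $x_{cl}$ and
$v_l$ constant, and with them $w_l$.
\end{proof}

We say that a solution \emph{stays in the monotone range} if, for each
$l\in\cE_s$ and each channel $k$, the signal $v_l^k$ remains in a closed
interval on which $g_l^k$ is strictly decreasing.

\begin{lemma}\label{lem:prop}
Suppose (C1) holds, and consider a bounded solution of a conforming network that
stays in the monotone range. Then $v$ is constant along each of its limit
solutions. If $\cV_o\ne\emptyset$, then so are $y$, $X_p$ and $u$.
\end{lemma}

\begin{proof}
Fix a limit solution; it also stays in the monotone range. If
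$\cV_o=\emptyset$, there is a single cluster. Each $y_i-y_j$ is then a signed
sum of signals $v_l$ with $l\in\cE_o$, and Lemma~\ref{lem:diss} gives the claim.

Let $\cV_o\ne\emptyset$, and suppose that the $C^1$ signal $y$ is not constant.
Choose $t_0$ to maximize the cardinality of $S(t)=\{i:\dot y_i(t)\ne0\}$, and
put $S=S(t_0)\neq\emptyset$. By continuity, $S(t)\supseteq S$ on some interval
$[t_0,t_1]$ with $t_1>t_0$, and by maximality equality holds there. Write
$\Delta$ for the increment of a signal over $[t_0,t_1]$. Taking $t_1$ close to
$t_0$, we have $\Delta y_i\ne0$ for all $i\in S$. For $i\notin S$, the output
$y_i$ is constant on the interval, so Assumptions~\ref{a:obs} and \ref{a:in}
give
\begin{equation}\label{eq:rest}
\Delta y_i=0,\qquad \Delta u_i=0\qquad(i\notin S).
\end{equation}

For $a\in\R^m$, let $\lex(a)$ be the sign of the first nonzero entry of $a$,
with $\lex(0)=0$. Put $\sigma_i=\lex(\Delta y_i)$. By Lemma~\ref{lem:diss},
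$\sigma$ satisfies Definition~\ref{def:col}(i). It is nonconstant, since it
vanishes on $\cV_o$ and not on $S$.

Let $\Gamma$ be a group on which $\sigma$ vanishes, and sum \eqref{eq:rest} over
$i\in\Gamma$. The contributions of edges inside $\Gamma$ cancel, no edge of
$\cE_d$ leaves $\Gamma$, and $\Delta w_l=0$ on $\cE_o$. Therefore
\begin{equation}\label{eq:cut}
\sum q_{il}\,\Delta w_l=0,
\end{equation}
where the sum is over the static edges $l=\{i,j\}$ with $i\in\Gamma$ and
$j\notin\Gamma$. For such an edge, $q_{il}\Delta v_l=-\Delta y_j$, and
monotonicity gives $\sgn\Delta w_l^k=-\sgn\Delta v_l^k$ for every $k$. Hence
$\lex(q_{il}\Delta w_l)=\sigma_j$. A nonempty sum of vectors with a common
nonzero value of $\lex$ is nonzero. Thus \eqref{eq:cut} implies
Definition~\ref{def:col}(ii), and this contradicts (C1).

It follows that $y$ and $v$ are constant. Assumptions~\ref{a:obs} and \ref{a:in}
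give the same for $X_p$ and $u$.
\end{proof}

\noindent
\textbf{Output Consensus.} Our sufficiency result is not restricted to solutions
near the origin.

\begin{theorem}\label{thm:suff}
Consider a conforming network that satisfies Assumption~\ref{a:pos} and whose
controllers satisfy Assumption~\ref{a:neg}. Suppose (C1) holds, together with
one of the following:
\begin{enumerate}
\item[(a)] condition (C2);
\item[(b)] the controllers on $\cE_d$ satisfy Assumption~\ref{a:neg} in the
mean, and either $\cV_o\ne\emptyset$ or all plants are linear.
\end{enumerate}
Then $v(t)\to0$ along every bounded solution that stays in the monotone range.
Under Assumption~\ref{a:pd}, local output consensus is achieved. If $W$ is
radially unbounded and each $g_l^k$, $l\in\cE_s$, is strictly decreasing on
$\R$, then $v(t)\to0$ from every initial state.
\end{theorem}

\begin{proof}
Fix a limit solution. By Lemma~\ref{lem:prop}, $v$ is constant, and we need to
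show that $v=0$. For $l\in\cE_s\cup\cE_o$, the output $w_l$ is constant, so
\begin{equation}\label{eq:edgeneg}
v_l^\top\av{w_l}\le-\gamma_l\|v_l\|^2 .
\end{equation}
It suffices to prove \eqref{eq:edgeneg} for $l\in\cE_d$ and to prove
$v^\top\av w\ge0$.

In case (a), the whole vector $w$ is constant. This is clear if
$\cE_d=\emptyset$. Otherwise $\cV_o\ne\emptyset$, so $\bQ w=u$ is constant, and
hence so is $\sum_{l\in\cE_d}q_l\otimes w_l$. The columns $q_l$ of a forest are
linearly independent, so each $w_l$ is constant. Assumptions~\ref{a:neg} and
\ref{a:pos} now give both inequalities.

In case (b), \eqref{eq:edgeneg} holds on $\cE_d$ by hypothesis. If
$\cV_o\ne\emptyset$, then $X_p$ and $u$ are constant and $u=\bQ\av w$. Thus
$X_p$ is an equilibrium of the plants for the input $\bQ\av w$, with
$\bQ^\top y=v$. If the plants are linear, averaging their equations shows that
$\av{X_p}$ is such an equilibrium. Either way, Assumption~\ref{a:pos} gives
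$v^\top\av w\ge0$.

Hence $v$ vanishes on the $\omega$-limit set, and $v(t)\to0$. For a static edge,
Assumption~\ref{a:neg} gives $(g_l^k)'(0)\le-\gamma_l$, so $g_l^k$ is strictly
decreasing near $0$. Under Assumption~\ref{a:pd}, the origin is Lyapunov stable
by Lemma~\ref{lem:diss}. Solutions starting near it are therefore bounded and
stay in the monotone range. Under the final hypotheses of the theorem, all
solutions have these two properties.
\end{proof}

\noindent
\textbf{Undamped Modes.} To prove necessity, we first take $m=1$. A \emph{mode}
is a pair $(\eta,\varphi)\in\R^N\times\R^L$ such that, with $\xi=Q^\top\eta$ and
$\nu=Q\varphi$:
\begin{enumerate}
\item[(M1)] $\eta_i=0$ for $i\in\cV_o$, and $\nu_i=0$ whenever $\eta_i=0$;
\item[(M2)] $\xi_l=\varphi_l=0$ for $l\in\cE_o$;
\item[(M3)] $\sgn\varphi_l=-\sgn\xi_l$ for $l\in\cE_s$.
\end{enumerate}

\begin{lemma}\label{lem:mode}
For every balanced coloring $\sigma$, there is a mode with $\eta=\sigma$.
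\end{lemma}

\begin{proof}
Put $\varphi_l=0$ on $\cE_o$, so that (M2) holds. Let $\Gamma$ be a group on
which $\sigma$ vanishes, and consider the static edges $l=\{i,j\}$ with
$i\in\Gamma$ and $\sigma_j\ne0$. If there are any, both signs occur, so the
average $\bar\sigma$ of $\sigma_j$ over these edges lies in $(-1,1)$. On these
edges, put $q_{il}\varphi_l=\sigma_j-\bar\sigma$. These numbers sum to zero, and
each has the sign of $\sigma_j=-q_{il}\xi_l$. No edge is treated for two
different groups. On all remaining static edges, put $\varphi_l=-\xi_l$. Then
(M3) holds. Also, $\sum_{i\in\Gamma}\nu_i=0$ for every group on which $\sigma$
vanishes, whatever the values of $\varphi$ on $\cE_d$.

In each group, choose a spanning tree in $\cE_d$ and a root, taking a root of
nonzero color if there is one. Put $\varphi_l=0$ on the other edges of $\cE_d$.
Working from the leaves to the root, choose $\varphi$ on the tree so that
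$\nu_i=0$ at every node except the root. If the root has color $0$, then
$\sigma$ vanishes on the group, and $\nu$ vanishes at the root as well. This
proves (M1).
\end{proof}

\begin{lemma}\label{lem:real}
For every mode, there is an admissible network of regular linear components that
has a periodic solution with $y=\eta\cos t$ and $w=\varphi\cos t$. In
\eqref{eq:W}, each node term is a positive definite quadratic form in $x_{pi}$,
and each edge term is one in $(x_{cl},v_l)$.
\end{lemma}

\begin{proof}
Take the plants $\mu_i\ddot y_i+\lambda_i\dot y_i+k_iy_i=u_i$. If $\eta_i=0$,
put $\mu_i=\lambda_i=k_i=1$. Otherwise put
\[
\lambda_i=0,\qquad k_i=1+|\nu_i/\eta_i|,\qquad \mu_i=k_i-\nu_i/\eta_i\ge1 .
\]
By (M1), $y_i=\eta_i\cos t$ solves the plant equation for $u_i=\nu_i\cos t$.
Choose the controllers as follows.
\begin{itemize}
\item On $\cE_s$, take $w_l=-d_lv_l$, with $d_l=-\varphi_l/\xi_l>0$ if
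$\xi_l\ne0$ and $d_l=1$ otherwise.
\item On $\cE_o$, take $\ddot z_l+\dot z_l+a_lz_l=v_l$ and $w_l=z_l-d_lv_l$,
with $(a_l,d_l)=(1,2)$. The required solution is $z_l\equiv0$.
\item On $\cE_d$, take $\ddot z_l+a_lz_l=v_l$ and $w_l=z_l-d_lv_l$. If
$\xi_l=0$, put $(a_l,d_l)=(1,2)$ and $z_l=\varphi_l\cos t$. Otherwise, with
$\beta=2+|\varphi_l/\xi_l|$, put $(a_l,d_l)=(1+1/\beta,\ \beta-\varphi_l/\xi_l)$
and $z_l=\beta\xi_l\cos t$.
\end{itemize}
In each case, $v_l=\xi_l\cos t$ gives $w_l=\varphi_l\cos t$.

The storage functions $\frac12(\mu_i\dot y_i^2+k_iy_i^2)$ and
$\frac12(\dot z_l^2+a_lz_l^2)$ give the required NI and OSNI properties, and
Assumptions~\ref{a:g}--\ref{a:in} can be read off the equations. Every dynamic
controller has $a_l\ge1$ and $d_l\ge2$. Its DC gain is thus $1/a_l-d_l\le-1$,
and its term $\frac12(\dot z_l^2+a_lz_l^2)-v_lz_l+\frac12d_lv_l^2$ in $W$ is
positive definite. A static controller has gain $-d_l<0$ and term
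$\frac12d_lv_l^2$. This proves Assumptions~\ref{a:neg} and \ref{a:pd}.

Finally, let $K=\diag(k_i)$. Under a constant input $Q\bar w$, the plant states
are bounded and $\av y=K^{-1}Q\bar w$. If $Q^\top y\equiv\bar v$, then
$\bar w^\top\bar v=\bar w^\top Q^\top K^{-1}Q\bar w\ge0$, which is
Assumption~\ref{a:pos}.
\end{proof}

\noindent
\textbf{The Exact Condition.} We can now state the main theorem.

\begin{theorem}\label{thm:main}
For any fixed $m\ge1$, a placement guarantees consensus in the sense of
Definition~\ref{def:adm} if and only if (C1) and (C2) hold. Every admissible
\emph{linear} network achieves local output consensus if and only if (C1) holds.
\end{theorem}

\begin{proof}
Sufficiency follows from Theorem~\ref{thm:suff}(a), and from
Theorem~\ref{thm:suff}(b) in the linear case. For necessity we may take $m=1$,
because replacing each component by $m$ decoupled copies preserves
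admissibility, regularity and linearity.

\emph{Suppose (C1) fails.} Lemma~\ref{lem:mode} gives a mode with nonconstant
$\eta$, so $\xi\ne0$. The linear network of Lemma~\ref{lem:real} has solutions
with $v=s\,\xi\cos t$ whose states are proportional to $s$. Letting $s\to0$
shows that local output consensus fails.

\emph{Suppose (C2) fails.} If $\cE_d$ contains a cycle, let $\eta=0$ and let
$\varphi$ be a unit circulation around it. Otherwise $\cV_o=\emptyset$ and
$\cE_d\ne\emptyset$; let $\eta=(1,\dots,1)^\top$ and let $\varphi$ be the
indicator of one edge of $\cE_d$. In both cases we have a mode with $\xi=0$ and
$\varphi_e\ne0$ for some $e\in\cE_d$. Take the network of Lemma~\ref{lem:real}
and replace the controller on $e$ by $H_*$. The plants are unchanged, so
Lemma~\ref{lem:rect} shows that the new network is admissible.

Regard the network without edge $e$ as a linear system with input $w_e$ and
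output $v_e$. It has two relevant solutions. The first, from
Lemma~\ref{lem:real}, has
\[
w_e=\varphi_e\cos t,\qquad v_e=0 .
\]
The second is an equilibrium. Since $\xi=0$, all remaining controllers have DC
gain $-1$, so there is an equilibrium with
\[
w_e=1,\qquad v_e=R:=q_e^\top\Big(K+\sum_{l\ne e}q_lq_l^\top\Big)^{-1}q_e>0 .
\]
By superposition, for any $b,p\in\R$ there is a periodic solution of size
$O(|b|+|p|)$ with
\begin{equation}\label{eq:port}
v_e\equiv b,\qquad w_e=b/R+p\cos t .
\end{equation}
For small $b>0$, put $\kappa=b/(1-b)$ and define $\alpha>0$ and $p$ by
\begin{equation}\label{eq:alpha}
\alpha^2=2(3+1/R)\,b-2\kappa-\kappa^2=(4+2/R)\,b+O(b^2),\qquad
p=(1+\kappa)\alpha .
\end{equation}
Then the output \eqref{eq:rect} of $H_*$ agrees with \eqref{eq:port}. We obtain
a periodic solution $X_b$ of the closed loop with
\begin{equation}\label{eq:family}
v_e\equiv b>0,\qquad \sup_t\|X_b(t)\|=O(\sqrt b).
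\end{equation}
Letting $b\to0$ shows that local output consensus fails.
\end{proof}

\begin{remark}
In both counterexamples, the vector fields of all components are smooth and
globally Lipschitz, all dynamic controllers satisfy Assumption~\ref{a:in}, and
$W$ is positive definite and radially unbounded on the whole state space. Adding
these hypotheses would therefore not change Theorem~\ref{thm:main}.
\end{remark}

\begin{corollary}\label{cor:source}
A placement with $\cV_o=\cV$ guarantees consensus if and only if $\cE_d$
contains no cycle. For arbitrary $\cE_d$, an admissible network with
$\cV_o=\cV$ achieves local output consensus if the controllers on $\cE_d$
satisfy Assumption~\ref{a:neg} in the mean. A placement with $\cV_o=\emptyset$
guarantees consensus if and only if $\cE_o$ contains a spanning tree and all
other edges are static.
\end{corollary}

\begin{proof}
If $\cV_o=\cV$, then (C1) is automatic. If $\cV_o=\emptyset$, it means that
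there is one cluster. Apply Theorems~\ref{thm:main} and \ref{thm:suff}(b).
\end{proof}

\begin{remark}
Corollary~\ref{cor:source} contains Theorem~4 of \citet{chen2024a} and gives the
exact range of validity of their Theorem~3. The proof of the latter infers
constant controller states from a constant value of $\bQ w$. This step needs the
columns $q_l$, $l\in\cE_d$, to be independent. On a cycle, an oscillation can
circulate without reaching the plants, and Assumption~\ref{a:neg} places no
restriction on oscillating outputs.
\end{remark}

The failure need not be confined to exceptional initial states. Consider a
triangle with edges $(1,2),(2,3),(3,1)$ and OSNI plants
$\ddot y_i+\dot y_i+y_i=u_i$. Let the first two controllers be
$\ddot z_l+z_l=v_l$, $w_l=z_l-2v_l$, and let the third be $H_*$. This is the
network constructed above, with $R=1$. Its solution $X_b$ has
\[
y=(-b/2,\,0,\,b/2),\qquad w_1=w_2=b/2+p\cos t,\qquad w_3=b+p\cos t .
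\]

\begin{proposition}
For this triangle, the initial states that lead to output consensus are nowhere
dense in a neighborhood of the origin.
\end{proposition}

\begin{proof}
Suppose a solution starts near the origin and has $v(t)\to0$. Along a limit
solution, the $y_i$ are constant and equal. Since $u_i=y_i$ and $\sum_iu_i=0$,
we get $y=u=0$, and hence $w_1=w_2=w_3$. Now $\av{w_1}=0$, whereas
\eqref{eq:rectlocal} shows that $\av{w_3}$ equals the conserved quantity
$\frac12\|x_{c3}\|^2$. Thus $x_{c3}=0$ and $w=0$, so the limit solution is zero.
Consensus therefore implies $X(t)\to0$.

The linearization at the origin is an admissible linear network, in which the
third controller has $(a_3,d_3)=(1,3)$. All its solutions are bounded. Those in
the center subspace are thus quasi-periodic, and are limit solutions of
themselves. By Theorem~\ref{thm:suff}(b) they have $v=0$. As above, $y=0$ and
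$z_1=z_2=z_3$, with $\ddot z_l+z_l=0$. So the eigenvalues are a simple pair
$\pm\mathrm i$ and ten with negative real part.

By the reduction principle \citep[Theorem~5.2]{kuznetsov2004}, the flow near the
origin is topologically equivalent to the product of the planar flow on a center
manifold and a stable linear flow on $\R^{10}$. The periodic orbits $X_b$ lie in
the planar factor and shrink to the origin. Each encloses an equilibrium, which
must be the origin because that equilibrium is isolated. Hence no nonzero planar
orbit tends to the origin. The initial states with $X(t)\to0$ therefore
correspond to points of the nowhere dense set $\{0\}\times\R^{10}$.
\end{proof}

\noindent
\textbf{Residual Disagreement.} The two graph conditions fail at different
orders. For a bounded solution, write
\[
r(X)=\sup_{t\ge0}\|X(t)\|,\qquad d(X)=\limsup_{t\to\infty}\|v(t)\| .
\]
For small solutions, $d(X)=O(r(X))$ in every network, and $d(X)=0$ in every
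admissible network under (C1) and (C2).

\begin{theorem}\label{thm:residual}
\begin{enumerate}
\item[(a)] Suppose (C1) holds. Consider an admissible network whose controllers
are regular, and whose plants are also regular if $\cV_o=\emptyset$. Then there
are $c,r_0>0$ such that $d(X)\le c\,r(X)^2$ whenever $r(X)\le r_0$.
\item[(b)] If (C2) fails, there are an admissible network of regular components
and a $c>0$ such that $d(X)\ge c\,r(X)^2$ for solutions with arbitrarily small
$r(X)>0$.
\item[(c)] If (C1) fails, the same holds with $d(X)\ge c\,r(X)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Parts (b) and (c) follow from the constructions in the proof of
Theorem~\ref{thm:main}; see \eqref{eq:family}.

For (a), let $r=r(X)$ be small enough that the solution stays in the monotone
range. Along a limit solution, all signals are $O(r)$, and $v$ is constant by
Lemma~\ref{lem:prop}. Let $G_c$ be the block diagonal matrix of controller DC
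gains, and let $\gamma=\min_l\gamma_l$. Applying Assumption~\ref{a:neg} to the
equilibria of Lemma~\ref{lem:avg}, and letting their inputs tend to zero, gives
$a^\top G_ca\le-\gamma\|a\|^2$ for all $a$. The same lemma gives
\[
\av w=G_cv+O(r^2).
\]

If $\cV_o\ne\emptyset$, then $v^\top\av w\ge0$, as in the proof of
Theorem~\ref{thm:suff}(b). Hence $\gamma\|v\|^2\le O(r^2)\|v\|$, and
$v=O(r^2)$.

If $\cV_o=\emptyset$, let $G_p=\bQ^\top\diag(G_{pi})\bQ$, where $G_{pi}$ are the
plant DC gains. Lemma~\ref{lem:avg} and Assumption~\ref{a:pos} give
$a^\top G_pa\ge0$ for all $a$, and $v=G_p\av w+O(r^2)$. Therefore
$(I-G_pG_c)v=O(r^2)$. This matrix is invertible, since $a=G_pG_ca$ implies
\[
-\gamma\|a\|^2\ge(G_ca)^\top a=(G_ca)^\top G_p(G_ca)\ge0 .
\]
Again $v=O(r^2)$. The constants depend only on the network, and $d(X)$ is the
maximum of $\|v\|$ on the $\omega$-limit set.
\end{proof}

\noindent
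\textbf{The Number of OSNI Components.} Let $s(\cG)$ be the minimum of
$|\cV_o|+|\cE_o|$ over the placements on $\cG$ that guarantee consensus. We
compare it with two standard quantities. A set of marked nodes is \emph{zero
forcing} if all nodes become marked by repeating the following rule: when a
marked node has exactly one unmarked neighbor, mark that neighbor. The least
size of such a set is $Z(\cG)$ \citep{aim2008}. Let $M^-(\cG)$ be the largest
nullity of a real symmetric matrix whose off-diagonal entries are negative on
the edges of $\cG$ and zero elsewhere.

\begin{corollary}
$M^-(\cG)\le s(\cG)\le Z(\cG)$. In particular, $s(\cG)$ equals $1$ for a path,
$2$ for a ring, $n$ for the $n\times n$ grid, and $Z(\cG)$ for any tree.
\end{corollary}

\begin{proof}
Let $\cV_o$ be a zero forcing set and make all edges static. By
Definition~\ref{def:col}(ii) and induction, a balanced coloring vanishes at
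every marked node. Thus (C1) and (C2) hold, and $s(\cG)\le Z(\cG)$.

Let $A$ attain $M^-(\cG)$, and consider a placement satisfying (C1). If
$\cV_o=\emptyset$, then $|\cE_o|\ge N-1\ge M^-(\cG)$. Otherwise, suppose
$|\cV_o|+|\cE_o|<M^-(\cG)$. Some nonzero $\eta\in\ker A$ then vanishes on
$\cV_o$ and has equal values at the ends of each edge in $\cE_o$. If $\eta$
vanishes on a group containing $i$, only static neighbors of $i$ contribute to
$\sum_jA_{ij}\eta_j=0$. They carry both signs or neither. So $\sgn\eta$ is a
nonconstant balanced coloring, which contradicts (C1).

An end node of a path, two adjacent nodes of a ring, and a boundary row of a
grid are zero forcing sets. Let $\mathrm{Adj}$ be the adjacency matrix. Matching
nullities are attained by the Laplacian, by $2\cos(2\pi/N)I-\mathrm{Adj}$, and
by $-\mathrm{Adj}$, respectively. For the grid, this follows from the
eigenvalues $2\cos\frac{\pi j}{n+1}+2\cos\frac{\pi k}{n+1}$, $1\le j,k\le n$, of
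$\mathrm{Adj}$. For a tree, there is a real symmetric matrix of nullity
$Z(\cG)$ whose nonzero off-diagonal entries lie exactly on the edges
\citep{aim2008}. As a tree has no cycle, conjugation by a diagonal matrix with
entries $\pm1$ makes these entries negative.
\end{proof}

\section{Application to Power Transmission Systems}\label{sec:power}

In this section, we use the model of \citet{chen2024a}, but we allow generators
to have zero damping.

\subsection{Transmission Network Model}

Lines are lossless and voltage magnitudes are constant. Let $y_i$ be the
deviation of the rotor angle at bus $i$ from an operating point. The swing
equations are
\begin{equation}\label{eq:swing}
M_i\ddot y_i+D_i\dot y_i=u_i,\qquad M_i>0,\quad D_i\ge0,
\end{equation}
with $u=Qw$ and $v=Q^\top y$. Put $\cV_o=\{i:D_i>0\}$. An ordinary line
$l\in\cE_s$, with capacity $P_l>0$ and operating angle $|\bar\psi_l|<\pi/2$, is
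described by
\begin{equation}\label{eq:line}
w_l=g_l(v_l)=P_l\big(\sin\bar\psi_l-\sin(v_l+\bar\psi_l)\big).
\end{equation}
On a line $l\in\cE_o$, batteries at the two ends replace \eqref{eq:line} by the
controller of \citet{chen2024a},
\begin{equation}\label{eq:batt}
\tau\dot z_l=-z_l+K_1v_l,\qquad w_l=z_l-K_2v_l,\qquad \tau>0,\quad K_2>K_1>0 .
\end{equation}
Here $\cE_d=\emptyset$. The storage functions $V_{pi}=\frac12M_i\dot y_i^2$ and
$V_{cl}=z_l^2/(2K_1)$ satisfy $\dot V_{pi}=u_i\dot y_i-D_i\dot y_i^2$ and
$\dot V_{cl}=v_l\dot z_l-(\tau/K_1)\dot z_l^2$. Assumptions~\ref{a:g}--\ref{a:in}
are immediate, so the network conforms to this placement. We have
\begin{equation}\label{eq:Wpower}
W=\sum_{i\in\cV}\frac{M_i\dot y_i^2}{2}+\sum_{l\in\cE_s}\Phi_l(v_l)
+\sum_{l\in\cE_o}\Big(\frac{z_l^2}{2K_1}-v_lz_l+\frac{K_2v_l^2}{2}\Big),
\end{equation}
where $\Phi_l(s)=P_l\big(\cos\bar\psi_l-\cos(s+\bar\psi_l)-s\sin\bar\psi_l\big)$.
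A common shift of all angles leaves $W$ unchanged, so Assumption~\ref{a:pd} does
not hold. We obtain boundedness from a conserved quantity instead.

\subsection{Synchronization with Partial Damping}

Mark the clusters that meet $\cV_o$. Whenever a marked node has exactly one
unmarked neighbor, mark the cluster of that neighbor. We call the placement
\emph{forcing} if this marks all nodes.

\begin{theorem}
Consider the network \eqref{eq:swing}--\eqref{eq:batt} with
$\cV_o\ne\emptyset$. Suppose that either
\begin{enumerate}
\item[(a)] (C1) holds and $I_l=(-\frac\pi2-\bar\psi_l,\ \frac\pi2-\bar\psi_l)$
for $l\in\cE_s$; or
\item[(b)] the placement is forcing and
$I_l=(-\pi-2\bar\psi_l,\ \pi-2\bar\psi_l)$ for $l\in\cE_s$.
\end{enumerate}
Let $c^*=\min\{\Phi_l(s):l\in\cE_s,\ s\in\partial I_l\}$, with $c^*=\infty$ if
$\cE_s=\emptyset$. Then $c^*>0$, and every solution with $W(X(0))<c^*$ and
$v_l(0)\in I_l$ for all $l\in\cE_s$ satisfies $\dot y(t)\to0$ and $v(t)\to0$.
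\end{theorem}

\begin{proof}
In both cases $0\in I_l$, and $s\,g_l(s)<0$ on $I_l\setminus\{0\}$. Since
$\Phi_l'=-g_l$, the function $\Phi_l$ is positive on
$\overline{I_l}\setminus\{0\}$, and $c^*>0$. As long as all
$v_l\in\overline{I_l}$, every term of \eqref{eq:Wpower} is nonnegative, so
$\Phi_l(v_l)\le W(X(0))<c^*$. Hence each $v_l$, $l\in\cE_s$, remains in a
compact subset of $I_l$. The battery terms are positive definite because
$K_2>K_1$. Thus $\dot y$, $z$ and $v$ are bounded. Since $\sum_iu_i=0$, the
quantity $\sum_i(M_i\dot y_i+D_iy_i)$ is conserved. As $\sum_iD_i>0$ and the
angle differences are bounded, $y$ is bounded too.

We claim that $y$ is constant along each limit solution. In case (a), this is
Lemma~\ref{lem:prop}. In case (b), Lemma~\ref{lem:diss} shows that the initially
marked nodes have constant angles. Suppose all marked nodes have constant
angles, and that a marked node $i$ has a single unmarked neighbor $j$. The line
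$l=\{i,j\}$ lies in $\cE_s$, because clusters are marked as a whole. We have
$u_i=0$, and all other lines at $i$ have constant outputs, so $w_l$ is constant.
The level sets of $g_l$ are discrete and $v_l$ is continuous, so $v_l$ is
constant. Hence $y_j$ is constant, as are all angles in its cluster. The claim
follows by induction.

Along a limit solution we therefore have $\dot y=0$ and $u=0$, so
$\sum_lv_lw_l=u^\top y=0$. On $\cE_o$, $z_l$ is constant and
$w_l=(K_1-K_2)v_l$. Every term $v_lw_l$ is thus negative unless $v_l=0$. It
follows that $v=0$ and $\dot y=0$ on the $\omega$-limit set.
\end{proof}

For example, in an $n\times n$ grid, consider one damped generator in a boundary
row, with battery control on the $n-1$ lines of that row. This placement is
forcing, so the remaining $n^2-1$ generators need no damping.

\section{Conclusion}

Under the remaining assumptions of \citet{chen2024a}, we determined which
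placements of OSNI components guarantee local output consensus in networks of
nonlinear NI systems. A coloring condition excludes persistent oscillation of
the output differences. An acyclicity condition excludes constant offsets
produced by oscillations that no OSNI component detects. For regular components,
these two obstructions have first and second order, respectively. For power
transmission systems, we obtained sufficient conditions and explicit
synchronization regions with undamped generators. We have not addressed whether
the coloring condition remains necessary within the narrower class of swing
equations with sinusoidal power flows.

\end{document}
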